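# Control Potentials: Exact Linear Criteria for Hybrid Feedback Design in Control-Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The search for a control Lyapunov function is non-convex. Its standard convex substitutes either give up a null set of initial states or, like control contraction metrics, demand much more than stabilizability. We show that for control-affine systems with disturbances in a compact set, neither sacrifice is needed if the feedback may switch. A compact set can be globally asymptotically stabilized by some causal controller, with inputs allowed to grow near the set, if and only if one fixed linear differential inequality has a smooth positive solution that blows up at the set and vanishes at infinity. Every solution yields an explicit hysteresis feedback. With one more variable, the inequality characterizes exponential stabilization of trajectories and submanifolds, and causal tracking of all targets with inputs in a compact set, up to an arbitrarily small loss in rate and overshoot. Polytopic input constraints cost one further variable. The criteria are infinite-dimensional, but reduce to a sequence of linear matrix inequalities for bilinear systems. We give a closed-form tracking certificate for the nonholonomic integrator.

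## I. Introduction

Control Lyapunov functions (CLFs) turn stabilization into a pointwise question: at each state, can the input make a certain function decrease [1], [2]? The difficulty is to find the function. A smooth CLF need not exist even for a controllable system [3]. When CLFs do exist they can form a disconnected set [4], and numerical searches commonly alternate between the unknowns of a bilinear problem [5].

Two well-known methods restore convexity. The density functions of Rantzer [4] certify convergence from almost every initial state. The control contraction metrics (CCMs) of Manchester and Slotine [6]–[8] certify convergence from every state to every trajectory, but require the linearization along every trajectory to be stabilizable. This leaves open whether a convex pointwise criterion can certify convergence everywhere while asking for nothing beyond stabilizability.

We answer this affirmatively for control-affine systems. Write the drift $f$ and the input fields $b_i$ as first-order operators $\partial_f$ and $\partial_{b_i}$. A compact set is globally stabilizable, in the sense of Section II, exactly when

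$$\partial_f\psi+\sum_i\partial_{b_i}^2\psi>0$$

has a smooth positive solution off the set that tends to infinity at the set and to zero at infinity. We call such a solution a *control potential*. The inequality is linear in one scalar function of the state, and contains no feedback law, multiplier or small parameter. No rank or accessibility condition is assumed. Bounded disturbances are handled by imposing the inequality for each disturbance value.

We then return to the two design problems of [6], universal tracking and stabilization of submanifolds. A similar inequality characterizes the rates and overshoots that causal controllers can achieve, up to arbitrarily small loss. For tracking, the target inputs are restricted to a compact set.

The operator above is familiar: it generates the diffusion obtained by feeding white noise into the inputs. Its link to stochastic optimal control through a logarithmic transformation is due to Fleming [9]. Leong, Horowitz and Burdick [10] used that link to compute stochastic CLFs by sum-of-squares programming, and also discussed deterministic plants. The support theorem [11] says that noise explores whatever the inputs can reach. Wu et al. [12] used this principle to obtain convex conditions for discrete-time reach-avoid sets, and converse certificates for stochastic reach-avoid verification appear in [13]. Lyapunov conditions involving second derivatives or Lie brackets appear in [14] and [15], respectively. To our knowledge, the new point here is that the one fixed inequality, with a smooth global solution, is *equivalent* to deterministic stabilizability, including Lyapunov stability and worst-case disturbances.

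Our controllers switch with hysteresis. That asymptotic controllability permits discontinuous or hybrid stabilization is known [16], [17], and by [3] no criterion equivalent to stabilizability can always return a continuous static feedback. The gains may be large and potentials may vary over many orders of magnitude. We give no complexity bounds.

## II. Preliminaries and Problem Setup

A prime denotes transposition, and $\partial_v\psi:=\nabla\psi'v$ for a vector field $v$. The distance from $x$ to a set $S$ is $|x|_S$, and $S^r:=\{x:|x|_S<r\}$. We consider

$$\dot x=f(x,w)+B(x)u,\qquad u\in\mathbb R^m,\quad w\in\mathcal W,\tag{1}$$

where $m\ge1$ and $\mathcal W$ is a compact subset of a Euclidean space. The columns $b_1,\dots,b_m$ of $B$ are smooth on $\mathbb R^n$. The drift is continuous, and locally Lipschitz in $x$ uniformly in $w$. The state space $X$ is $\mathbb R^n$, or a closed embedded submanifold to which all these fields are tangent. Inputs and disturbances are measurable.

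A *causal controller* assigns an input signal to each initial state and disturbance signal, so that the input on $[0,t]$ depends on the disturbance only through its restriction to $[0,t]$. This covers well-posed static, dynamic, sampled-data and hybrid feedback, with or without measurement of $w$.

A nonempty compact set $Z\subset X$ is *globally stabilizable* if there are a causal controller, a function $\beta\in\mathcal{KL}$ and a locally bounded function $\mu$ on $(X\setminus Z)^2$ with the following property. For every $x(0)\notin Z$ and every disturbance, the solution stays outside $Z$ on an interval $[0,t_*)$, where it satisfies

$$|x(t)|_Z\le\beta(|x(0)|_Z,t),\qquad |u(t)|\le\mu(x(0),x(t)),\tag{2}$$

and either $t_*=\infty$ or $|x(t)|_Z\to0$ as $t\to t_*$.

Thus the task ends if $Z$ is reached. As in Artstein's theorem without the small control property, the input may grow near $Z$. Bounded inputs are treated in Section V-B.

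## III. Control Potentials

Define the linear operators

$$\Delta\psi:=\sum_{i=1}^m\partial_{b_i}(\partial_{b_i}\psi),\qquad \mathcal L_w\psi:=\partial_{f(\cdot,w)}\psi+\Delta\psi .$$

The derivatives are iterated, so $\Delta$ contains first-order terms when $B$ is not constant. For a smooth scalar function $F$,

$$\mathcal L_wF(V)=F_V(V)\,\mathcal L_wV+F_{VV}(V)\,|B'\nabla V|^2.\tag{3}$$

A *control potential* for $Z$ is a smooth function $\psi:X\setminus Z\to(0,\infty)$ such that $\psi\to\infty$ as $|x|_Z\to0$, $\psi\to0$ as $|x|\to\infty$, and

$$\mathcal L_w\psi(x)>0\qquad\text{for all }x\in X\setminus Z,\ w\in\mathcal W.\tag{4}$$

Control potentials form a convex cone. The next proposition relates them to the usual CLF condition. All proofs are in the appendix.

**Proposition 1.** *Let $V:X\setminus Z\to(0,\infty)$ be smooth, tending to $0$ at $Z$ and to $\infty$ at infinity. There is a smooth $F$ with $F_V<0$ for which $F(V)$ is a control potential if and only if, for all $x\notin Z$ and $w\in\mathcal W$,*

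$$B'\nabla V=0\ \Longrightarrow\ \partial_fV+\Delta V<0.\tag{5}$$

So wherever the input has no first-order effect on $V$, either the drift decreases $V$, or $V$ curves downwards along some input field. In the second case a push of either sign helps. This extra possibility is enough to cover every stabilizable system.

**Theorem 1.** *For system (1) and a nonempty compact set $Z\subset X$, the following are equivalent:*

1. *$Z$ is globally stabilizable by some causal controller;*
2. *there is a control potential for $Z$;*
3. *there is a control potential for $Z$ with $\mathcal L_w\psi\ge\psi$ for all $w\in\mathcal W$.*

*Given any control potential, the feedback below globally stabilizes $Z$ without measuring $w$.*

### A. Construction of the Feedback

Let $\psi>0$ be smooth on an open set $\Omega\subset X$, with $\gamma:=\min_w\mathcal L_w\psi>0$. Let $\varepsilon$ be a small positive function on $\Omega$. A *mode* is a pair $j=(i,\sigma)$ with $1\le i\le m$ and $\sigma=\pm1$. Its *score* is

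$$s_j:=\frac{\sigma\,\partial_{b_i}\psi}{\varepsilon}+\partial_{b_i}^2\psi .$$

The controller repeats two steps.

1. Select a mode $j=(i,\sigma)$ with the largest score.
2. Apply $u_i=\sigma m/\varepsilon(x)$, with the other inputs zero, until $\max_ks_k-s_j$ reaches $\gamma/(4m)$.

The scores have mean $\Delta\psi/m$, so the best mode does at least as well as noise would on average. A similar comparison underlies the min-switching rule of [18]. The correction $\varepsilon^2s_j$ used below is the perturbed test function of diffusion approximation [19].

**Proposition 2.** *There is a smooth $\varepsilon>0$ for which the following hold under every disturbance. Switching times do not accumulate while $x$ stays in a compact subset of $\Omega$. The quantity $\Psi(t):=(\psi+\varepsilon^2s_{j(t)})(x(t))$ increases at each switch and satisfies*

$$\tfrac12\psi\le\Psi\le2\psi,\qquad \dot\Psi\ge\tfrac12\gamma\quad\text{a.e. between switches}.\tag{6}$$

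*In particular, $\psi(x(t))\ge\psi(x(t_0))/4$ for $t\ge t_0$.*

### B. Why a Potential Exists

The harder half of Theorem 1 is necessity. A controller supplies only a discontinuous time-to-go function. Ordinary smoothing gives it large positive curvature at its minima along the input directions, which is where (5) forbids such curvature.

We flatten these minima by minimizing over short input motions, with a quartic penalty on their length (Lemma 2). This works even if the input fields do not commute or lose rank. Exponentiating and patching gives a compactly supported solution for each shell around $Z$, which violates the inequality only on shells closer to $Z$. Linearity then lets each shell compensate for the one outside it.

## IV. Properties of Control Potentials

### A. Recovery of Arbitrary CLFs

Call a continuous proper function $V\ge0$ on $X$, vanishing exactly on $Z$, a *CLF with rate $\lambda>0$* if the following holds. For each compact $S\subset X\setminus Z$ there is $\bar u$ such that, from each $z\in S$ and for each constant disturbance, some input with $|u|\le\bar u$ gives $V(x(t))\le e^{-\lambda t}V(z)$ for all small $t\ge0$.

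**Theorem 2.** *Let $V$ be a CLF with rate $\lambda$, let $K\subset X\setminus Z$ be compact, and let $\delta>0$. For every sufficiently large $p$ there is a smooth $\psi$, positive on $K$, such that on $K$ and for all $w$,*

$$\mathcal L_w\psi\ge p(1-\delta)\lambda\psi,\qquad e^{-\delta}V\le\psi^{-1/p}\le V .$$

Thus on compact sets the change of variables $\psi=V^{-p}$ loses neither the shape nor the rate of a CLF. It plays the role that inversion of the metric plays in [6].

### B. Coordinate Changes and Feedback Transformations

Inequality (4) involves only derivatives along the system's vector fields, so a control potential remains one after a change of coordinates.

A smooth invertible affine feedback transformation changes $\mathcal L_w$, and hence the cone of potentials. This is weaker than the invariance enjoyed by CCMs. However, such a transformation preserves stabilizability, so by Theorem 1 it preserves feasibility. In particular, feasibility does not depend on how the inputs are scaled.

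### C. Bilinear Systems

Convexity lets us average a potential over symmetries. For bilinear systems this leaves a finite-dimensional certificate.

**Corollary 1.** *Consider $\dot x=A(w)x+\sum_iu_iN_ix$ on $\mathbb R^n$, where $A(w)$ ranges over a polytope of matrices. The origin is globally stabilizable if and only if there is a control potential*

$$\psi(x)=P(x)/|x|^{2k+p},$$

*where $P$ is a form of degree $2k$ and $p>0$ is even. In that case the origin is exponentially stabilizable with bounded inputs.*

For fixed $k$ and $p$, the condition says that finitely many forms, each linear in $P$, are positive definite. These are $P$ itself and $|x|^{2k+p+4}\mathcal L_w\psi$ at the vertices of the polytope. A positive definite form becomes a sum of squares after multiplication by a sufficiently high power of $|x|^2$ [20]. Hence stabilizability is equivalent to feasibility of at least one member of an explicit countable family of linear matrix inequalities. The use of negative powers parallels the relation between moment Lyapunov exponents and extremal control exponents in [21].

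## V. Exponential Stabilization of Trajectories and Submanifolds

Let $d:X\to[0,\infty)$ be any continuous measure of error. Its zero set need not be compact. With time appended to the state, examples are $|x-x^\star(t)|$ for a trajectory and the distance to a time-varying submanifold.

Call a pair $(R,\lambda)$, with $R\ge1$ and $\lambda>0$, *achievable* if for every $\rho_0>0$ there is a causal controller with two properties. First, every solution with $d(x(0))\le\rho_0$ exists for all $t\ge0$ and satisfies

$$d(x(t))\le R\rho_0e^{-\lambda t}.\tag{7}$$

Second, $x$ and $u$ are bounded uniformly over all disturbances, compact sets of such initial states, and bounded time intervals. When $d(x(0))>0$, the choice $\rho_0=d(x(0))$ gives the exponential estimate used in [6].

We treat the radius $\rho$ as a variable and seek a smooth $\psi\ge0$ on $X\times(0,\infty)$ with

$$
\begin{aligned}
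&\mathcal L_w\psi-\lambda\rho\,\frac{\partial\psi}{\partial\rho}\ge\psi\quad\text{for all }w\in\mathcal W,\\
&\psi>0\ \text{ where } d(x)\le\rho,\qquad \psi=0\ \text{ where } d(x)\ge R\rho,\\
&\psi\to0\ \text{ as }|x|\to\infty,\ \text{ locally uniformly in }\rho .
\end{aligned}\tag{8}
$$

These conditions again define a convex cone.

**Theorem 3.** *If (8) is feasible, then $(R,\lambda)$ is achieved by the feedback of Section III-A together with $\dot\rho=-\lambda\rho$, $\rho(0)=\rho_0$. Conversely, if $(R_0,\lambda_0)$ is achievable, then (8) is feasible for every $R>R_0$ and $\lambda\in(0,\lambda_0)$.*

### A. Universal Tracking

Let the plant be $\dot x=f(x)+B(x)u$. Let the targets be its solutions $x^\star$ with inputs $u^\star$ in a compact set $\mathcal W$, and assume that they are forward complete. Take $(x,x^\star)$ as the state, $u^\star$ as the disturbance and $d=|x-x^\star|$. The inequality in (8) becomes

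$$\frac{\partial\psi}{\partial x}f(x)+\Delta\psi+\frac{\partial\psi}{\partial x^\star}\big(f(x^\star)+B(x^\star)u^\star\big)-\lambda\rho\frac{\partial\psi}{\partial\rho}\ge\psi,$$

where $\Delta$ acts on $x$ only. By Theorem 3, this characterizes causal tracking of all these targets with a common rate and overshoot, up to arbitrarily small loss in each.

In particular, suppose that a CCM with rate $\lambda_0$ and bounds $\alpha_1I\le M\le\alpha_2I$ satisfies the strong conditions of [6, Sec. III-A]. Its path-integral controller is causal. It is also locally bounded, because the targets' reachable sets on bounded time intervals are bounded [22, Prop. 5.1]. Hence (8) is feasible for all $R>\sqrt{\alpha_2/\alpha_1}$ and $\lambda\in(0,\lambda_0)$.

### B. Input Constraints

Let $U\subset\mathbb R^m$ be a compact convex polytope. Fix a smooth closed curve $h:\mathbb S^1\to U$ through all its vertices, and consider

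$$\dot x=f(x,w)+B(x)h(\theta),\qquad\dot\theta=\tilde u.\tag{9}$$

This is a system of the form (1) on $X\times\mathbb S^1$, with operator $\partial_{f+Bh(\theta)}+\partial^2/\partial\theta^2$.

**Theorem 4.** *A nonempty compact set $Z$ is globally stabilizable with inputs in $U$ if and only if (9) has a control potential for $Z\times\mathbb S^1$. Likewise, Theorem 3 holds for controllers with inputs in $U$ when (8) and the feedback are formed for system (9).*

Here the switching and the high gain are internal to the controller. The plant receives the input $h(\theta(t))$, which is continuous in time and stays in $U$.

## VI. Illustrative Example

Consider the nonholonomic integrator

$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=2(x_1u_2-x_2u_1).$$

It has no smooth CLF [1], [3]. It has no CCM, because its linearization at rest has an uncontrollable zero mode. Obstructions to continuous universal tracking for nonholonomic systems are given in [23]. We exhibit one potential that certifies asymptotic tracking of every target with $|u^\star|\le\bar w$.

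Define the tracking error by $e_1=x_1-x_1^\star$, $e_2=x_2-x_2^\star$ and $e_3=x_3-x_3^\star-2(x_1^\star x_2-x_2^\star x_1)$. Then

$$\dot e=\begin{bmatrix}1&0\\0&1\\-2e_2&2e_1\end{bmatrix}u-\begin{bmatrix}1&0\\0&1\\2e_2&-2e_1\end{bmatrix}u^\star=:Bu-\tilde Bu^\star ,$$

which has the form (1) with $w=u^\star$. Put

$$a=e_1^2+e_2^2,\qquad \nu=\sqrt{a^2+e_3^2},\qquad c=a/\nu\in[0,1],\qquad V=\nu-a/2 .$$

The function $V$ is smooth away from the origin, and $\nu/2\le V\le\nu$. Differentiation gives

$$g^2:=|B'\nabla V|^2=|\tilde B'\nabla V|^2=a(5-4c),\qquad\Delta V=8c-2 .$$

On the $e_3$-axis the inputs have no first-order effect on $V$, but $\Delta V=-2$. Away from the origin,

$$4g^2-V\Delta V=\nu(2+11c-12c^2)\ge\nu\ge V.$$

Now take

$$\psi=\int_V^\infty t^{-4}\exp(-\bar w^2t)\,dt .$$

It has the required limits at the origin and at infinity. By (3),

$$V^4\exp(\bar w^2V)\,\mathcal L_w\psi\ \ge\ \Big(\frac4V+\bar w^2\Big)g^2-\Delta V-\bar wg\ \ge\ 1+\bar w^2g^2-\bar wg\ \ge\ \frac34 .$$

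So $\psi$ is a control potential, and the feedback of Section III-A globally stabilizes $e=0$ uniformly over these targets. If $e=0$ is reached in finite time, the input $u=u^\star$ maintains it. For set-point regulation, $\bar w=0$ and the potential is $V^{-3}/3$.

## Appendix

*Proof of Proposition 1.* Necessity follows from (3). Conversely, assume (5). Each set $\{2^j\le V\le2^{j+1}\}\times\mathcal W$, $j\in\mathbb Z$, is compact, so on it $\kappa_j|B'\nabla V|^2>\mathcal L_wV$ for some constant $\kappa_j$. Choose a smooth $\kappa(t)\ge2/t$ with $\kappa\ge\kappa_j$ on $[2^j,2^{j+1}]$, and set

$$F(t)=\int_t^\infty\exp\Big(-\int_1^\tau\kappa\Big)d\tau .$$

The integrand is at most $\tau^{-2}$ for $\tau\ge1$ and at least $\tau^{-2}$ for $\tau\le1$. Hence $F(\infty)=0$ and $F(0^+)=\infty$. By (3), $\mathcal L_wF(V)=|F_V|\,(\kappa(V)|B'\nabla V|^2-\mathcal L_wV)>0$. ∎

*Proof of Proposition 2.* Let $\omega:=\varepsilon+\max_w|\partial_f\varepsilon|+\max_i|\partial_{b_i}\varepsilon|$, and assume $\omega\le1$. We write $O(\omega)$ for a term bounded by $c(x)\omega(x)$, where $c>0$ is continuous and independent of $\varepsilon$, the mode and $w$.

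For $j=(i,\sigma)$ put $a=\sigma b_i$ and

$$\psi_j:=\psi+\varepsilon^2s_j=\psi+\varepsilon\partial_a\psi+\varepsilon^2\partial_a^2\psi .$$

Then $\psi_j=\psi+O(\omega)$ and $\partial_f\psi_j=\partial_f\psi+O(\omega)$. Moreover,

$$\frac m\varepsilon\,\partial_a\psi_j=(1+\partial_a\varepsilon)\,ms_j+m(\partial_a\varepsilon)\partial_a^2\psi+m\varepsilon\,\partial_a^3\psi .$$

The scores have mean $\Delta\psi/m$, so the active mode satisfies $ms_j\ge\Delta\psi-\gamma/4$. Since $1+\partial_a\varepsilon\ge0$ and $\dot x=f+(m/\varepsilon)a$, we get

$$\dot\Psi\ge\mathcal L_w\psi-\gamma/4+O(\omega).$$

Thus (6) holds if $\omega\le\bar\omega:=\min\{1,\gamma/(4c),\psi/(2c)\}$.

To arrange this, take a locally finite partition of unity $(\chi_k)_{k\ge1}$ on $\Omega$ with compact supports, and set $\varepsilon=\sum_k\varepsilon_k\chi_k$. Choose the constants $\varepsilon_k>0$ so that the $k$th term contributes at most $2^{-k}\bar\omega$ to $\omega$.

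At a switch the active score increases, and so does $\Psi$. Between switches $\max_ks_k-s_j$ must rise from $0$ to $\gamma/(4m)$. On a compact subset of $\Omega$ its rate of change is bounded and $\gamma$ has a positive minimum, so there is a positive dwell time. ∎

For compact sets $K\subset S\subset X$ and a closed set $G$, say that *$K$ can be steered to $G$ within $S$* if there are constants $T,\bar u$ and a causal controller with the following property. Every solution from $K$ reaches $G$ by time $T$, and until it first does so, $x\in S$ and $|u|\le\bar u$.

A *clock* on a compact set $S_0$, relative to $G$, is a lower semicontinuous function $v_0:S_0\to[0,T]$ with the following property, for some $\bar u$. For each $z\in S_0\setminus G$ and each constant disturbance, some solution from $z$ with $|u|\le\bar u$ satisfies

$$x(t)\in S_0,\qquad v_0(x(t))\le v_0(z)-t\qquad\text{for all small }t\ge0.\tag{10}$$

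The first lemma is a version of the stable bridge construction of differential games [24].

**Lemma 1.** *If $K$ can be steered to $G$ within $S$, there is a clock relative to $G$ on a compact set $S_0$ with $K\subset S_0\subset S$.*

*Proof.* Collect the pairs $(x(t),T-t)$ along all controlled solutions from $K$, up to their first arrival in $G$. Let $E\subset S\times[0,T]$ be the closure of this collection, and $S_0$ its projection to $S$. The function $v_0(z):=\min\{\tau:(z,\tau)\in E\}$ is lower semicontinuous because $E$ is compact.

Fix $z\in S_0\setminus G$ and $w\in\mathcal W$, and take collected pairs $(x_k(t_k),T-t_k)\to(z,v_0(z))$. Replace the $k$th disturbance by the constant $w$ after time $t_k$. By causality, the solution up to $t_k$ is unchanged.

Speeds are bounded on $S$ and $|z|_G>0$. So there is $\delta>0$ such that, for large $k$, the modified solution avoids $G$ on $[t_k,t_k+\delta]$. Its pairs on this interval therefore belong to $E$. After shifting time and passing to a subsequence, these solutions converge uniformly and their inputs converge weak-$*$. Since (1) is affine in $u$, the limit is a solution with $|u|\le\bar u$. It satisfies $(x(t),v_0(z)-t)\in E$ on $[0,\delta]$, which gives (10). ∎

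The next lemma is the main step. Its minimization over $z$ follows the inf-convolution method of [16], and its final patching follows Richberg [25].

**Lemma 2.** *Let $v_0:S_0\to[0,T]$ be a clock relative to $G$, and let $r>0$ and $\eta\in(0,1)$. There is a continuous $v:\mathbb R^n\to[0,\infty)$ with the following properties, where $C:=\{v\le T+2\}$.*

1. *$v\le v_0$ on $S_0$, and every $x\in C$ has a point $z\in S_0$ with $|x-z|<r$ and $v_0(z)\le v(x)$.*
2. *For all large $p$ there is a smooth $\psi_p\ge0$ on $\mathbb R^n$ such that*

$$\psi_p\le e^{-p(v-\eta)}\ \text{ on }\mathbb R^n,\qquad\psi_p\ge e^{-pv}\ \text{ on }C,\tag{11}$$

$$\mathcal L_w\psi_p\ge p(1-\eta)\psi_p\ \text{ on }C\setminus G^r,\ \text{ for all }w.\tag{12}$$

*Proof.* **Step 1: regularization.** Cut off the vector fields outside $S_0^r$ so that they have compact support. Let $L>0$ be a Lipschitz constant of $f(\cdot,w)+B(\cdot)u$, valid for all $w$ and $|u|\le\bar u$. For $y\in\mathbb R^m$, let $\Theta(x,y)$ be the time-one flow of the field $B(\cdot)y$ from $x$. For $\alpha>0$ put

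$$\Pi(\zeta):=\frac{\eta}{4L}\log\Big(1+\frac{|\zeta|^2}{\alpha^2}\Big),\qquad\text{so that}\qquad L\,|\zeta|\,|\nabla\Pi(\zeta)|\le\frac\eta2.\tag{13}$$

Define

$$J(x,z,y):=v_0(z)+\Pi(\Theta(x,y)-z)+\frac{|y|^4}{\alpha},\qquad v(x):=\min_{z\in S_0,\ y\in\mathbb R^m}J(x,z,y).$$

The minimum is attained. The function $v$ is locally Lipschitz, because the minimizing $y$ are locally bounded. Taking $z=x$ and $y=0$ gives $v\le v_0$ on $S_0$.

If $J\le T+2$, then $|y|$ and $|\Theta(x,y)-z|$ are bounded by quantities that vanish with $\alpha$. Fix $\alpha$ so small that $J\le T+2$ implies $|x-z|<r/2$. This proves property 1. It also shows that $C$ is compact and lies where the fields were not altered.

**Step 2: upper supports.** We claim that for each $a\in C$ there is a smooth $\varphi\ge v$ on $\mathbb R^n$ with $\varphi(a)=v(a)$, such that at least one of the following holds:

$$\text{(a) } |a|_G<\frac r2,\qquad\text{(b) } B(a)'\nabla\varphi(a)\ne0,\qquad\text{(c) }\max_w\mathcal L_w\varphi(a)\le-1+\frac\eta2 .$$

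Let $(z,y)$ minimize $J(a,\cdot,\cdot)$. If $z\in G$, then (a) holds and we take $\varphi=J(\cdot,z,y)$.

If $y\ne0$, again take $\varphi=J(\cdot,z,y)$. We have $\Theta(\Theta(a,ty),y)=\Theta(a,(1+t)y)$, and $J(a,z,(1+t)y)$ is stationary at $t=0$. Therefore

$$\nabla\varphi(a)'B(a)y=\frac{d}{dt}\Big|_{t=0}\Pi\big(\Theta(a,(1+t)y)-z\big)=-\frac{4|y|^4}{\alpha}\ne0,$$

which gives (b).

It remains to treat $y=0$ and $z\notin G$. Put $g(x):=\Pi(x-z)$, $q_i:=\partial_{b_i}g$ and $H_{ik}:=\partial_{b_i}q_k$. Taylor expansion along the flow gives

$$g(\Theta(x,y))=g(x)+y'q(x)+\tfrac12y'H(x)y+O(|y|^3).\tag{14}$$

Split $H(a)=H_s+H_a$ into its symmetric and antisymmetric parts. Since $y=0$ is a minimizer and the penalty is quartic, $q(a)=0$ and $H_s\ge0$.

Fix $w$, and let $x(t)$ be the solution from $z$ in (10). By minimality of $z$,

$$0\le v_0(x(t))-v_0(z)+\Pi(a-x(t))-\Pi(a-z)\le-t-\nabla g(a)'(x(t)-z)+o(t).$$

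Divide by $t$, and let $t\to0$ along a sequence on which the time averages of the input converge. This gives $\nabla g(a)'(f(z,w)+B(z)u)\le-1$ for some $|u|\le\bar u$. By (13), evaluating the fields at $a$ instead of $z$ costs at most $\eta/2$. Since $q(a)=0$, we obtain

$$\nabla g(a)'f(a,w)\le-1+\eta/2\qquad\text{for every }w.\tag{15}$$

Let $\Lambda\ge0$ be the Moore–Penrose inverse of $H_s$, and set

$$\varphi(x):=J(x,z,-\Lambda q(x)).$$

Then $\varphi\ge v$, with equality at $a$. By (14) and $\Lambda H_s\Lambda=\Lambda$,

$$\varphi=v_0(z)+g-\tfrac12q'\Lambda q+O(|x-a|^3).$$

Hence $\nabla\varphi(a)=\nabla g(a)$, and

$$\Delta\varphi(a)=\operatorname{tr}H_s-\operatorname{tr}\big(H(a)\Lambda H(a)'\big)=-\operatorname{tr}(H_a\Lambda H_a')\le0 .$$

Here we used $H_s\Lambda H_s=H_s$, and the cross terms vanish because $\Lambda H_s$ is symmetric. Together with (15), this gives (c).

**Step 3: patching.** Put $\tilde\varphi:=\varphi+|x-a|^4$, which has the same first and second derivatives at $a$ as $\varphi$. By (3),

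$$\mathcal L_we^{-p\tilde\varphi}=p\,e^{-p\tilde\varphi}\big(p|B'\nabla\tilde\varphi|^2-\mathcal L_w\tilde\varphi\big).$$

In cases (b) and (c) there is therefore a closed ball $D_a$ about $a$, of radius $r_a<r/2$, on which

$$\mathcal L_we^{-p\tilde\varphi}\ge p(1-3\eta/4)\,e^{-p\tilde\varphi}\tag{16}$$

for all $w$ and all large $p$. In case (a) take any $r_a<r/2$, so that $D_a\subset G^r$. In all cases, shrink $r_a$ until $\delta_a:=\frac12(r_a/2)^4\le\eta/2$.

Set $\varphi_a:=\tilde\varphi-\delta_a$. Then $\varphi_a\ge v-\eta/2$ everywhere, and $\varphi_a\ge v+\delta_a$ where $|x-a|\ge r_a/2$. Thus the open set $\{\varphi_a<v\}$ contains $a$ and lies in the *inner ball* $\{|x-a|<r_a/2\}$.

Cover $C$ by finitely many of these open sets, with centres in a finite set $\mathcal A$. Let $\chi_a$ be a smooth cutoff with values in $[0,1]$, supported in $D_a$ and equal to one on the inner ball. Define

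$$\psi_p:=\sum_{a\in\mathcal A}\chi_ae^{-p\varphi_a}.$$

The bounds (11) hold as soon as $e^{p\eta/2}\ge|\mathcal A|$.

Fix $x\in C\setminus G^r$, and let $I$ be the sum of those terms whose inner ball contains $x$. Then $I(x)\ge e^{-pv(x)}$. None of these terms comes from case (a), so (16) gives $\mathcal L_wI(x)\ge p(1-3\eta/4)I(x)$.

Let $\delta:=\min_{a\in\mathcal A}\delta_a$. The remaining terms and their images under $\mathcal L_w$ are bounded at $x$ by a constant times $p^2e^{-p\delta}e^{-pv(x)}$. This is $o(1)\,I(x)$ as $p\to\infty$, uniformly in $x$ and $w$. Inequality (12) follows. ∎

**Lemma 3.** *Suppose $K$ can be steered to $G$ within $S$, and let $r>0$. There is a smooth $\psi\ge0$ with compact support in $S^r$ such that $\psi>0$ on $K$, and $\mathcal L_w\psi\ge2\psi$ outside $G^r$ for all $w$.*

*Proof.* If $K$ is empty, take $\psi=0$. Otherwise apply Lemmas 1 and 2 with $\eta=1/2$ and a large $p\ge4$. Let $\Phi$ be smooth and convex, zero on $(-\infty,e^{-p(T+1)}]$ and positive beyond. Put $\psi=\Phi(\psi_p)$.

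By (11), $\psi>0$ on $K$, and $\psi$ is supported in $\{v\le T+3/2\}\subset C\subset S^r$. Write $\dot\Phi$ for the derivative of $\Phi$. On $C\setminus G^r$, relations (3) and (12) and convexity give

$$\mathcal L_w\psi\ge2\,\psi_p\,\dot\Phi(\psi_p)\ge2\,\Phi(\psi_p).\qquad∎$$

Since the vector fields are tangent to $X$, these inequalities persist when $\psi$ is restricted to $X$.

*Proof of Theorem 1.* Clearly 3) implies 2).

Assume 2), and apply Proposition 2 on $\Omega=X\setminus Z$. The sets $\{c_1\le\psi\le c_2\}$ with $c_1>0$ are compact in $\Omega$. The sets $Z\cup\{\psi\ge c\}$ are bounded neighbourhoods of $Z$, and they shrink to $Z$ as $c\to\infty$. So the bound $\psi(x(t))\ge\psi(x(0))/4$ gives uniform stability and boundedness.

By (6), the time that a solution spends in $\{c_1\le\psi\le c_2\}$ is bounded uniformly. Once $\psi$ exceeds $c_2$ it stays above $c_2/4$. This gives uniform attractivity, and hence a $\mathcal{KL}$ estimate by the standard argument [22, Prop. 2.5].

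A solution can end in finite time only by leaving every compact subset of $\Omega$. Then $\Psi\to\infty$, so $|x|_Z\to0$. Finally, $|u|=m/\varepsilon(x)$ is locally bounded on $\Omega$. This proves 1) and the last assertion of the theorem.

Assume 1). We chain compactly supported solutions, as in the construction of subharmonic exhaustion functions in [26]. For $k\in\mathbb Z$ let $r_k=2^{-k}$, and define subsets of $X$ by

$$K_k=\{r_{k+1}\le|x|_Z\le r_k\},\qquad G_k=\{|x|_Z\le r_{k+2}\},$$

$$S_k=\{r_{k+2}\le|x|_Z\le\beta(r_k,0)+r_k\}.$$

By (2), $K_k$ can be steered to $G_k$ within $S_k$. Lemma 3 with $r=r_{k+3}$ gives $\psi_k\ge0$, positive on $K_k$ and supported in $\{r_{k+3}\le|x|_Z\le\beta(r_k,0)+2r_k\}$.

On $X$, the inequality $\mathcal L_w\psi_k\ge2\psi_k$ can fail only in the compact set $K_{k+1}\cup K_{k+2}$, where $\psi_{k+1}+\psi_{k+2}$ is positive. Hence there are constants $M_k>0$ with

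$$(\mathcal L_w-2)\psi_k\ge-M_k(\psi_{k+1}+\psi_{k+2})\quad\text{on }X,\ \text{ for all }w.\tag{17}$$

We choose weights $c_k>0$ satisfying

$$2M_kc_k\le\min\{c_{k+1},c_{k+2}\}.\tag{18}$$

Start from $c_0=1$. Choose $c_1,c_2,\dots$ successively, large enough that (18) holds for $k\ge0$ and $c_k\psi_k\ge k$ on $K_k$. Then choose $c_{-1},c_{-2},\dots$ successively, small enough that (18) holds and $c_k\psi_k\le2^k$.

The sum $\psi=\sum_kc_k\psi_k$ is locally finite and positive on $X\setminus Z$, and it tends to infinity at $Z$. It tends to zero at infinity, because for each $k_0$ the terms with $k\ge k_0$ are supported in a common bounded set. By (17) and (18), $(\mathcal L_w-2)\psi\ge-\psi$. This proves 3). ∎

*Proof of Theorem 2.* Choose $0<a<\min_KV$ and $b\ge\max_KV$. Then $v_0=\lambda^{-1}\log(V/a)$ is a continuous clock on $S_0=\{a\le V\le b\}$, relative to $G=\{V=a\}$.

Take $0<\eta<\min\{1,\delta,\delta/(2\lambda)\}$. Take $r$ so small that $K\cap G^r$ is empty and $v_0$ varies by at most $\eta$ over distances less than $r$. Lemma 2 gives $v_0-\eta\le v\le v_0$ on $K$. By (11) and (12), the function $\psi=a^{-p}\psi_{p\lambda}$ has the stated properties. ∎

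*Proof of Corollary 1.* Sufficiency follows from Theorem 1. For necessity, note that $\mathcal L_w$ commutes with the maps $x\mapsto tx$, $t\ne0$. In the proof of Theorem 1 we may therefore take $\psi_k(x)=\psi_0(2^kx)$ and $M_k=M_0$. The weights $c_k=2^{kp}$ satisfy (18) for large even $p$.

The resulting sum $\bar\psi$ satisfies $\mathcal L_w\bar\psi\ge\bar\psi$ and $\bar\psi(2x)=2^{-p}\bar\psi(x)$. Hence

$$\int_1^2t^{p-1}\big(\bar\psi(tx)+\bar\psi(-tx)\big)\,dt$$

is an even control potential, homogeneous of degree $-p$. Approximate it in $C^2$ on the unit sphere by an even polynomial. On the sphere this polynomial agrees with a form $P$ of some degree $2k$. For a close enough approximation, $P/|x|^{2k+p}$ is positive and satisfies (4) on the sphere. By homogeneity, it does so everywhere off the origin.

For this potential, the functions $c$ and $\gamma$ in the proof of Proposition 2 can be taken homogeneous of degree $-p$. A constant $\varepsilon$ therefore suffices, so the input is bounded. Also $\gamma/\psi$ has a positive lower bound, so by (6), $\Psi$ grows exponentially. Since $\Psi$ is comparable to $|x|^{-p}$, the origin is exponentially stable. ∎

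*Proof of Theorem 3.* Append the state $\xi=-\log\rho$, with $\dot\xi=\lambda$. The extended system on $X\times\mathbb R$ has the form (1), with operator $\hat{\mathcal L}_w=\mathcal L_w-\lambda\rho\,\partial/\partial\rho$.

Suppose (8) holds, and apply Proposition 2 on $\Omega=\{\psi>0\}$. On a compact set of initial states with $d\le\rho_0$, the function $\psi(\cdot,\rho_0)$ has a minimum $c>0$. The corresponding solutions stay in $\{\psi\ge c/4\}$. By the last line of (8), on bounded time intervals they stay in a fixed compact subset of $\Omega$. So they exist for all time, with the required bounds on $x$ and $u$. The second line of (8) gives (7).

Conversely, suppose $(R_0,\lambda_0)$ is achievable. Put $E(x,\xi):=d(x)e^\xi$, and fix $\delta>0$ with $(1+\delta)R_0<R$. Let $K_0\subset\{E\le1\}$ be compact and nonempty.

There is a finite set of radii such that each point of $K_0$ has one of them, $\rho_0$, in $[\rho,(1+\delta)\rho]$. Using the controller for that radius gives

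$$E(x(t),\xi(t))\le(1+\delta)R_0\,e^{-(\lambda_0-\lambda)t}.$$

Hence there is a compact set $S\subset\{E<R,\ \xi\ge\min_{K_0}\xi\}$ within which $K_0$ can be steered to

$$G:=S\cap\{E\le1/2,\ \xi\ge\max\nolimits_{K_0}\xi+2\}.$$

Choose $r\le1$ so small that, on $X\times\mathbb R$, we have $E<R$ in $S^r$ and $E\le1$ in $K_1:=\overline{G^r}\cap(X\times\mathbb R)$. Lemma 3 gives a function $\psi_0$ that is positive on $K_0$, vanishes where $E\ge R$, and satisfies $\hat{\mathcal L}_w\psi_0\ge2\psi_0$ outside $K_1$.

Repeat the construction from $K_1$, and so on. This gives compactly supported functions $\psi_i$ and constants $M_i>0$ with

$$(\hat{\mathcal L}_w-2)\psi_i\ge-M_i\psi_{i+1}.$$

The minimum of $\xi$ on $K_i$ increases by at least one at each step. So each slab $\{|\xi|\le\text{const}\}$ meets only finitely many of the supports. With $c_0=1$ and $c_{i+1}=M_ic_i$, the sum $\psi^{K_0}:=\sum_ic_i\psi_i$ satisfies $\hat{\mathcal L}_w\psi^{K_0}\ge\psi^{K_0}$. It is positive on $K_0$, vanishes where $E\ge R$, and has compact support in each slab.

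Finally, cover $\{E\le1\}$ by compact subsets $K^{(k)}$, $k\ge1$, and set $\psi=\sum_ka_k\psi^{K^{(k)}}$. Choose $a_k>0$ so that the $k$th term and its derivatives up to order $k$ are bounded by $2^{-k}$ on $\{|\xi|\le k\}$. The series then converges with all derivatives, uniformly on each slab, and its sum satisfies (8). ∎

*Proof of Theorem 4.* Sufficiency follows from Theorems 1 and 3 applied to (9), because $h(\theta)\in U$.

The two necessity proofs use the given controller only to solve steering problems over bounded time intervals. We show that (9) can imitate it there. Let $\bar x$ and $u$ be the state and input produced by a causal controller with values in $U$, followed for a time at most $T$ during which $\bar x$ stays in a fixed compact set.

Divide time into intervals of length $\tau<1$, and hold $\theta$ fixed on the first. At the end of each interval, write the average of $u$ over it as a convex combination of the vertices of $U$. During the next interval, let $h(\theta)$ dwell at the vertices for the corresponding fractions of $\tau-\tau^2$, and use the remaining time to move between them. This rule is causal. For fixed $\tau$ it uses a bounded $\dot\theta$, whatever the initial angle. It gives

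$$\Big|\int_0^t\big(h(\theta)-u\big)\,dt\Big|=O(\tau),$$

uniformly over $t\le T$, initial states and disturbances. Since $\bar x$ is uniformly Lipschitz in time, integration by parts gives the same estimate for $\int_0^tB(\bar x)(h(\theta)-u)\,dt$. Gronwall's inequality then shows that the state $x$ of (9) satisfies $|x-\bar x|=O(\tau)$ uniformly.

In the proof of Theorem 1, follow $\bar x$ until $|\bar x|_Z=r_{k+3}$, and choose $\tau$ so that $|x-\bar x|\le r_{k+3}$. Then $K_k\times\mathbb S^1$ is steered to $G_k\times\mathbb S^1$ within $S_k\times\mathbb S^1$.

In the proof of Theorem 3, follow $\bar x$ until $E\le1/4$ and $\xi\ge\max_{K_0}\xi+2$. For small $\tau$, the state of (9) stays in a compact subset of $\{E<R\}$ and ends with $E\le1/2$. The rest of both proofs is unchanged. ∎
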